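# A Conditional √n Threshold for Densest k-Subgraph with Predictions of a Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Densest k-Subgraph (DkS) on $n$-vertex graphs that contain a $k$-clique. Each vertex receives one independent prediction of its membership in that clique, correct with probability $1/2+\epsilon$. Put $\nu=4\epsilon^2/(1/4-\epsilon^2)$. When $\nu k^2=\omega(n\log n)$ and $k=\omega(\log n)$, a linear program gives a $(1+o(1))$-approximation.

We show that this threshold is tight up to a factor $n^{\eta}$, for every fixed $\eta>0$, under worst-case hypotheses about 3SAT. Suppose that $\nu k^2\le n^{1-\eta}$ and $n^\eta\le k\le n^{1-\eta}$. Under randomized Almost-ETH, some constant factor above one cannot be achieved even in time $n^{O((\log n)^{1-\eta})}$. Under the stronger hypothesis that 3SAT with $m$ clauses has no randomized $2^{O(m/\log^\kappa m)}$-time algorithm for some constant $\kappa$, no polynomial-time algorithm achieves the factor $2^{(\log n)^{1-\eta}}$. For fixed $\epsilon$, the threshold is therefore at $k=n^{1/2\pm o(1)}$. The main ingredient is a reduction whose output either has a clique of size $n^{1-\eta}$ or is $K_{t,t}$-free for some $t=(\log n)^{o(1)}$.

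## 1 Introduction

In the Densest k-Subgraph (DkS) problem, the input is a graph $G$ on $n$ vertices and an integer $k$, and the goal is a set of $k$ vertices spanning as many edges as possible. We consider inputs that contain a $k$-clique. For these, Feige & Seltser (1997) achieve any fixed factor above one in time $n^{O(\log n)}$. Their method also achieves the factor $n^{\gamma}$ in polynomial time for every fixed $\gamma>0$ (see Manurangsi, 2026).

Anonymous (2026) studies DkS when every vertex carries a persistent label that reports its membership in a fixed optimum correctly with probability $1/2+\epsilon$. That paper's algorithm recovers a constant fraction of the optimum's degrees above a *noise floor* $L=O(\sqrt{\Delta\log n}/\epsilon)$, where $\Delta$ is the maximum degree. For fixed $\epsilon$, this is a constant-factor approximation on graphs with a $k$-clique once $k=\omega(\sqrt{n\log n})$. The same paper rules out the factor $2^{c(\log n)^{2/3}}$ under the Strongish Planted Clique Hypothesis (SPCH), using instances with $k=n^{o(1)}$. Its results leave open whether predictions help for any polynomial $k$ below $\sqrt n$.

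**Contributions.** We prove two lower bounds that cover this range up to a factor $n^\eta$ and allow $\epsilon$ to depend on $n$. Write
$$p=\tfrac12+\epsilon,\qquad q=\tfrac12-\epsilon,\qquad \nu=\frac{(p-q)^2}{pq}.$$
We call functions $k(n)$ and $\epsilon(n)$ *$\eta$-subcritical* if they are rational-valued, computable in time $\mathrm{poly}(n)$, and satisfy
$$n^\eta\le k\le n^{1-\eta},\qquad \nu k^2\le n^{1-\eta}\tag{1}$$
for all large $n$. For fixed $\epsilon$, this includes $k=\lfloor n^\gamma\rfloor$ for every rational $\gamma\in(0,1/2)$, with a suitable $\eta$.

The first bound assumes that randomized algorithms for 3SAT with $m$ clauses need time $2^{m^{1-o(1)}}$ (Hypothesis 4).

**Theorem 1 (No approximation scheme below the threshold).** *Assume randomized Almost-ETH. For every $\eta\in(0,1/2)$ there is $\delta>0$ with the following property. For all $\eta$-subcritical $k$ and $\epsilon$, no randomized algorithm with persistent vertex predictions and running time $n^{O((\log n)^{1-\eta})}$ achieves a $(1+\delta)$-approximation with constant success probability on graphs containing a $k$-clique.*

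By the Feige–Seltser algorithm, the running time cannot be raised to $n^{O(\log n)}$. The second bound gives a far larger factor under a stronger assumption.

**Theorem 2 (Almost-polynomial hardness below the threshold).** *Assume that, for some constant $\kappa$, 3SAT with $m$ clauses has no randomized $2^{O(m/\log^\kappa m)}$-time algorithm. For every $\eta\in(0,1/2)$ and all $\eta$-subcritical $k$ and $\epsilon$, no randomized polynomial-time algorithm with persistent vertex predictions achieves a $2^{(\log n)^{1-\eta}}$-approximation with constant success probability on graphs containing a $k$-clique.*

The condition on $\nu k^2$ is nearly optimal, since Proposition 6 gives a $(1+o(1))$-approximation for polynomially large $k$ when $\nu k^2=\omega(n\log n)$. The factor in Theorem 2 cannot be raised to a fixed power of $n$, again by Feige and Seltser.

Theorem 2 also limits the noise floor. Under its hypothesis and for fixed $\epsilon$, no polynomial-time algorithm can lower $L$ to $\Delta^{1/2-\eta}$, because that would give a constant factor at $k=\lfloor n^{(1-\eta)/2}\rfloor$.

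Both hypotheses concern worst-case complexity, and we know of no implication between either of them and SPCH. We do not know how to prove Theorem 2 from Almost-ETH alone.

**Challenges and techniques.** *Hiding the predictions.* Anonymous (2026) shows that predictions of a random $k$-subset of a $K$-clique can be simulated when $\nu k^2=o(K)$. To reach the threshold, YES instances must therefore contain a clique of size nearly $n$. In NO instances, every set of size $k\ll n$ must be far from a clique.

*Private parts of the proof.* A PCP with few free bits gives a consistency graph with a nearly linear clique in the YES case. Its NO instances can still contain large bicliques, because the two sides can read disjoint parts of the proof and never contradict each other. With many sides, however, some side must have a small private part. This observation gives Theorem 1. Any gap above two requires excluding the bicliques themselves.

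*Commitments.* For Theorem 2, we divide the proof into blocks of polylogarithmic length. Each vertex states values of random linear functionals of the blocks, and ties the proof bits it reads to further functionals. We choose the functionals to be tensors supported on many nearly independent subspaces, with values determined by few free bits. If one side of a biclique is large, the other cannot avoid its functionals. The other side is then confined to a short list of proofs, to which PCP soundness applies. There are only $m^{1+o(1)}$ possible functionals, which lets us exclude bicliques of sublogarithmic size.

**Further results.** If $k$ is not prescribed, randomized Almost-ETH already rules out the factor $2^{(\log n)^{1-\eta}}$ for every fixed rational $\epsilon$ (Proposition 15). This is a short consequence of the construction of Manurangsi (2026), and its instances have $k=n^{o(1)}$.

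## 2 Related Work

**Hardness for DkS.** Braverman et al. (2017) prove quasi-polynomial hardness of a small constant factor on graphs with a $k$-clique. Manurangsi (2026) obtains the factor $2^{(\log n)^{1-\eta}}$ under Almost-ETH. That revision of a 2017 paper introduces Almost-ETH in response to OpenAI's refutation of ETH. Chalermsook et al. (2017) subsample Manurangsi's graph to separate cliques from small bicliques. We use their subsampling and Manurangsi's union bound over sets of partial assignments. Their analyses do not provide the nearly linear cliques that (1) requires.

**Bicliques and planted cliques.** Khot (2006) proves polynomial hardness for balanced biclique through a subexponential-size quasi-random PCP. That PCP is the closest precedent we know for our commitments. Manurangsi (2017) obtains the factor $n^{1-\eta}$ from the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Excluding polynomial-size bicliques does not force small density, as random graphs show, so we need to exclude bicliques of size $o(\log n)$. The scale $\sqrt n$ is familiar from planted clique (Alon et al., 1998). Here it arises without an average-case assumption.

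**Predictions.** The vertex model is studied by Cohen-Addad et al. (2024), Braverman et al. (2024), and Ghoshal et al. (2025). Our algorithm is a direct application of the linearization of Arora et al. (1999), which Bampis et al. (2024) and Ghoshal et al. (2025) also use with predictions.

**Tools.** We use consistency graphs (Feige et al., 1996), randomized products (Berman & Schnitger, 1992), and the graph test of Samorodnitsky & Trevisan (2000). Our masks follow polynomial secret sharing and instance hiding (Shamir, 1979; Beaver & Feigenbaum, 1990). The use of low-rank tensors was suggested by the low-rank matrix complexes of Golowich (2023).

## 3 Problem Setup and Hypotheses

Graphs are simple and undirected. We write $E[S]$ for the edges inside $S$, and $\mathrm{OPT}$ for the maximum of $|E[S]|$ over $k$-sets. Logarithms are to base two.

**Definition 3 (Persistent vertex predictions).** An optimal $k$-set $S^\star$ is fixed. The algorithm receives $G$, $k$, $\epsilon\in(0,1/2)$, and independent bits $X_u$. Here $\mathbb P[X_u=1]=p$ for $u\in S^\star$, and $\mathbb P[X_u=1]=q$ otherwise.

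An algorithm achieves a $\rho$-approximation with constant success probability if, for some $\gamma>0$, it outputs a $k$-set with at least $\mathrm{OPT}/\rho$ edges with probability at least $\gamma$, for every admissible $G$ and every $S^\star$.

**Hypothesis 4 (Randomized Almost-ETH).** For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$.

**Hypothesis 5.** For some $\kappa>0$, no bounded-error randomized algorithm decides 3SAT with $m$ clauses in time $2^{O(m/\log^\kappa m)}$.

Hypothesis 4 is the randomized form of Manurangsi's hypothesis, stated in terms of clauses. Hypothesis 5 implies it. The algorithm refuting ETH takes time $2^{O(v\log\log v/\sqrt{\log v})}$ on $v$ variables (see Manurangsi, 2026, Section 2.1), and so contradicts neither.

## 4 Approximation Above the Threshold

**Proposition 6 (Additive guarantee).** *In the model of Definition 3, a polynomial-time algorithm returns, with probability at least $1-1/n$, a $k$-set $S$ with*
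$$|E[S]|\ge \mathrm{OPT}-O\Big(k\sqrt{\Delta\log n/\nu}+k\log n\Big).$$
*If $G$ has a $k$-clique, $k=\omega(\log n)$, and $\nu k^2=\omega(n\log n)$, this is a $(1+o(1))$-approximation.*

*Proof.* Let $\hat t(v)=\sum_{u\in N(v)}(X_u-q)/(p-q)$. Its mean is $|N(v)\cap S^\star|$, and each summand has variance $1/\nu$. Apply Bernstein's inequality if $\epsilon\ge1/4$, and Hoeffding's inequality otherwise. With probability at least $1-1/n$, all these estimates have error at most some $\tau=O(\sqrt{\Delta\log n/\nu}+\log n)$.

Let $A$ be the adjacency matrix. Maximize $\sum_v x_v\hat t(v)$ over $x\in[0,1]^n$, subject to $\sum_vx_v=k$ and $(Ax)_v\ge\hat t(v)-\tau$ for all $v$. The indicator of $S^\star$ is feasible and has value at least $2\,\mathrm{OPT}-k\tau$. An optimal $x$ therefore satisfies $x^\top Ax\ge2\,\mathrm{OPT}-2k\tau$.

The form $x^\top(A+I)x$ is convex along every direction that moves mass between two coordinates. Given two fractional coordinates, we can thus make one of them integral without decreasing the form. This is pipage rounding (Ageev & Sviridenko, 2004). It ends at a $k$-set $S$ with $2|E[S]|+k\ge2\,\mathrm{OPT}-2k\tau$. □

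## 5 Hardness Below the Threshold

We first remove the predictions, then construct two prediction-free gaps, and finally deduce Theorems 1 and 2.

### 5.1 Removing the Predictions

The following is Lemma 7 of Anonymous (2026). We recall the argument to confirm that $\epsilon$ need not be constant.

**Lemma 7 (Prediction removal).** *Suppose that $G$ has a clique of size $K\ge k$. Suppose also that an algorithm finds at least $\binom k2/\rho$ edges with probability at least $\gamma$ for every optimal $S^\star$. Given independent $\mathrm{Bernoulli}(q)$ labels instead, it does so with probability at least $\gamma-\frac12\sqrt{\exp(\nu k^2/K)-1}$.*

*Proof.* Average the true label distribution over a uniform $k$-subset of the clique. Let $S,S'$ be two independent such subsets. The chi-square divergence of the mixture from independent $\mathrm{Bernoulli}(q)$ labels satisfies
$$1+\chi^2=\mathbb E(1+\nu)^{|S\cap S'|}\le\sum_j\binom kj\Big(\frac{\nu k}{K}\Big)^j\le\exp(\nu k^2/K).$$
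The total variation distance is at most $\frac12\sqrt{\chi^2}$. □

### 5.2 Sampled Consistency Graphs

A *claim* over a set $\Omega$ of positions is a pair $(z,b)\in\Omega\times\{0,1\}$. It asserts that position $z$ has value $b$. Two sets of claims are *compatible* unless one contains some $(z,b)$ and the other contains $(z,1-b)$.

We start from a known form of the PCP theorem, whose derivation is given in Appendix A.

**Lemma 8 (Random views).** *For every integer $R\ge1$ there are positive integers $F,Q,\kappa_0$ and a polynomial-time reduction with the following property. It maps a 3SAT formula with $m$ clauses to a length $M\in[m,m\log^{\kappa_0}m]$ and an explicit distribution on $Q$-tuples of claims over $[M]$, called views.*

1. *If the formula is satisfiable, some $y\in\{0,1\}^M$ satisfies a random view with probability at least $2^{-F}$.*
2. *Otherwise, every $y$ satisfies a random view with probability at most $2^{-RF}$.*

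For a given $\eta$, fix an even $R\ge6+10/\eta$ and put $s=RF$.

A random set $\mathcal C$ of claims defines a *sampled graph*. Its $n$ vertices carry independent copies of $\mathcal C$, and two vertices are adjacent when their sets are compatible. For a set $B$ of claims, let $\mathrm{In}(B)$ be the event $\mathcal C\subseteq B$. Let $\mathrm{Com}(B)$ be the event that $\mathcal C$ is compatible with $B$. Given an integer $\ell\ge1$, call an event *rare* if its probability is at most $2^{-\ell}/n$.

**Lemma 9 (Sampling).** *Let $t=\lceil3|\Omega|/\ell\rceil$.*

1. *If an assignment satisfies $\mathcal C$ with probability at least $\alpha$, the sampled graph has a clique of size at least $\alpha n/2$ with probability at least $1-\exp(-\alpha n/8)$.*
2. *With probability at least $1-2^{1-|\Omega|}$, every rare event of the form $\mathrm{In}(B)$ or $\mathrm{Com}(B)$ holds at fewer than $t$ vertices.*

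*Proof.* The vertices satisfied by one assignment form a clique, so the first part follows from Chernoff's bound. For the second, there are at most $2\cdot4^{|\Omega|}$ events. A rare event holds at $t$ or more vertices with probability at most $n^t(2^{-\ell}/n)^t\le2^{-3|\Omega|}$. □

**Proposition 10 (Constant density gap).** *For every $\eta\in(0,1)$ there are an integer $T$ and a randomized reduction from 3SAT to graphs on $n=2^{\sqrt m\,\mathrm{polylog}\,m}$ vertices, running in time $\mathrm{poly}(n)$, such that with probability $1-o(1)$:*

1. *a satisfiable formula gives a graph with a clique of size at least $n^{1-\eta}$;*
2. *an unsatisfiable formula gives a graph in which every set of $k\ge n^\eta$ vertices spans fewer than $(1-1/T)\binom k2$ edges.*

*Proof.* Let $\mathcal C$ be the union of $\ell=\lceil\sqrt M\log M\rceil$ independent views. Put $n=2^{(s-2)\ell}$ and $T=Q2^s$. In the satisfiable case, Lemma 9 gives a clique of size at least $n2^{-F\ell-1}\ge n^{1-\eta}$.

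In the unsatisfiable case, suppose that the graph contains a complete $T$-partite subgraph with parts of size $t=\lceil 3M/\ell\rceil$. Let $B_i$ be the union of the claims made in part $i$. Call a position *private to $i$* if $B_i$ contains both of its values. No other $B_j$ can mention such a position, so the $T$ sets of private positions are disjoint.

A view meets at most $Q$ of these sets. Hence, for some $i$, it meets the set private to $i$ with probability at most $Q/T=2^{-s}$. All views contained in $B_i$ that avoid this set are satisfied by a single assignment, so they also have total probability at most $2^{-s}$. Thus
$$\mathbb P[\mathrm{In}(B_i)]\le2^{(1-s)\ell}=2^{-\ell}/n.$$
This rare event holds at all $t$ vertices of part $i$. By Lemma 9, with probability $1-o(1)$ the graph has no such subgraph.

Bollobás & Erdős (1973) show that, for fixed $T$ and large $k$, a $k$-vertex graph with at least $(1-1/T)\binom k2$ edges contains a complete $T$-partite subgraph with parts of size $\Omega_T(\log k)$. Here $t=o(\ell)=o(\log k)$, which proves the second part. □

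### 5.3 Commitments to a Block

To exclude bicliques, we use claims about linear functionals of a block $y\in\mathbb F_2^r$. A position is now a vector $z\in\mathbb F_2^r$, and $y$ satisfies $(z,b)$ if $\langle z,y\rangle=b$.

**Lemma 11 (Commitments and openings).** *For all positive integers $e,C,W$ there are positive integers $f,D$ such that the following holds with $w=Wf$. For every $a\ge2$ and $r=a^e$, there is a set $\Omega_0\subseteq\mathbb F_2^r$ of size at most $2^{aD+D^e}$, together with random sets of claims over $\Omega_0$ that can be sampled in time $\mathrm{poly}(r)$. These are a commitment $\mathcal G_0$, and an opening $\mathcal G(I,\sigma)$ for each $I\in[r]^w$ and $\sigma\in\{0,1\}^w$.*

1. *Every $y$ satisfies $\mathcal G_0$ with probability at least $2^{-f}$. The same holds for $\mathcal G(I,\sigma)$ whenever $y_I=\sigma$.*
2. *If a set $B$ of claims has $\mathbb P[\mathcal G_0\subseteq B]\ge2^{-Cf}$, then for every $I$,*
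$$\sum_{\sigma\in\{0,1\}^w}\mathbb P[\mathcal G(I,\sigma)\text{ is compatible with }B]\le2^f.$$

Thus an opening costs $f$ bits and restricts the values of $Wf$ coordinates to few patterns. Appendix B gives the construction and proof.

The permitted patterns may vary with $I$. The next lemma replaces them by a list of whole blocks. It is a form of the classical direct product argument (Goldreich et al., 1995; Canetti et al., 2005), and is proved in Appendix C.

**Lemma 12 (From patterns to a list).** *Fix $w$, $\beta\in(0,1/3)$, and $\theta>(1-\beta)^w$. For every map $\Phi:[r]^w\to\{0,1\}^w$ there is a list $\mathcal L\subseteq\{0,1\}^r$ of size $2^{O(\log^2r)}$ with the following property. If a distribution $\pi$ on $[r]\times\{0,1\}$ satisfies $\mathbb P_{(I,\sigma)\sim\pi^w}[\Phi(I)=\sigma]\ge\theta$, then some $y\in\mathcal L$ has $\mathbb P_{(i,b)\sim\pi}[y_i\ne b]\le3\beta$.*

### 5.4 Nearly Linear Cliques versus Sublogarithmic Bicliques

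**Proposition 13 (Clique versus biclique gap).** *For all $\eta\in(0,1)$ and $\kappa>0$ there is a randomized reduction from 3SAT to graphs on $n=2^{\Theta(m/\log^\kappa m)}$ vertices, running in time $\mathrm{poly}(n)$, such that with probability $1-o(1)$:*

1. *a satisfiable formula gives a graph with a clique of size at least $n^{1-\eta}$;*
2. *an unsatisfiable formula gives a $K_{t,t}$-free graph, where $t=2^{O(\sqrt{\log\log n})}$.*

*Proof.* **Parameters.** With $R,F,Q,\kappa_0,s$ as in Section 5.2, set
$$\beta=\frac1{12Q},\qquad C=4Qs2^s+1,\qquad W=12Q(2C+1),\qquad e=\lceil2(\kappa_0+\kappa+1)\rceil.$$
Lemma 11 then supplies constants $f,D,w$. Put
$$\ell=\lceil m/\log^\kappa m\rceil,\qquad a=\lceil\sqrt{\log m}\rceil,\qquad r=a^e,\qquad n=2^{(s/2-3)\ell}.$$
Divide $[M]$, padded if necessary, into $h=\lceil M/r\rceil=O(\ell/\log m)$ blocks of length $r$. The position set $\Omega$ consists of one copy of $\Omega_0$ for each block. Since $\log\log n=\Theta(\log m)$, the parameter $t$ of Lemma 9 is $2^{O(a)}=2^{O(\sqrt{\log\log n})}$.

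**Construction.** Let $\omega_g$ be the probability that a uniformly chosen claim of a random view lies in block $g$. Sample $\mathcal C$ as follows.

1. Draw $\ell$ independent views. Let $\ell_g$ count their claims in block $g$, with multiplicity, and let $\pi_g$ be the empirical distribution of these claims.
2. In each block $g$, take $\lceil\ell_g/(Qf)\rceil$ independent openings $\mathcal G(I,\sigma)$, each with a fresh $(I,\sigma)\sim\pi_g^w$.
3. In each block $g$, take $\lceil\omega_g\ell/f\rceil$ independent commitments.

The set $\mathcal C$ is the union of the openings and commitments. The reduction outputs the sampled graph.

**Completeness.** There are at most $2(\ell/f+h)$ openings and commitments. The assignment $y$ from Lemma 8 therefore satisfies $\mathcal C$ with probability at least
$$2^{-F\ell-2\ell-2hf}\ge2^{-4F\ell}$$
for large $m$. Our choice of $R$ gives $s/2-3\ge5F/\eta$. Lemma 9 now yields a clique of size at least $n2^{-5F\ell}\ge n^{1-\eta}$.

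**Soundness.** Suppose that the formula is unsatisfiable. We show that, for every $B$, one of $\mathrm{In}(B)$ and $\mathrm{Com}(B)$ is rare. This suffices by Lemma 9. Indeed, given a copy of $K_{t,t}$, let $B$ be the union of the claims on one side. Then $\mathrm{In}(B)$ holds on that side, and $\mathrm{Com}(B)$ holds on the other.

Fix $B$. Call a block *bound* if its commitment is contained in $B$ with probability at least $2^{-Cf}$. Let $\omega$ be the sum of $\omega_g$ over the unbound blocks. If $\omega>2^{-s}/Q$, then Step 3 gives
$$\mathbb P[\mathrm{In}(B)]\le2^{-C\omega\ell}\le2^{-s\ell},$$
so $\mathrm{In}(B)$ is rare. We may therefore assume that $\omega\le2^{-s}/Q$. A view then meets an unbound block with probability at most $2^{-s}$.

Consider a bound block $g$. Call $\sigma$ *likely for $I$* if $\mathcal G(I,\sigma)$ is compatible with $B$ with probability at least $2^{-Cf}$. By Lemma 11, each $I$ has at most $2^{(C+1)f}$ likely patterns. Choose $2^{(C+1)f}$ maps $\Phi$ that together output all the likely patterns for every $I$.

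Apply Lemma 12 to each map with $\theta=2^{-(2C+1)f}$. This is allowed because $\beta w=(2C+1)f$, so that $(1-\beta)^w<\theta$. Let $\mathcal L_g$ consist of the zero string and all strings in the resulting lists. For an unbound block, let $\mathcal L_g$ contain only the zero string. These lists do not depend on the sample $\mathcal C$, and
$$\prod_g|\mathcal L_g|\le2^{O(h\log^2r)}=2^{o(\ell)}.\tag{2}$$

Now condition on the views in Step 1. Call a bound block *decoded* if some string in $\mathcal L_g$ violates at most $3\beta\ell_g$ of its $\ell_g$ claims. In an undecoded bound block, Lemma 12 shows that $(I,\sigma)\sim\pi_g^w$ is likely with probability at most $2^{(C+1)f}\theta=2^{-Cf}$. Each opening in that block is consequently compatible with $B$ with probability at most $2^{1-Cf}\le2^{-(C-1)f}$.

There are two cases for the views.

*The undecoded bound blocks contain at least $\ell/4$ claims.* They then contain at least $\ell/(4Qf)$ independent openings. The conditional probability of $\mathrm{Com}(B)$ is at most $2^{-(C-1)\ell/(4Q)}\le2^{-s\ell}$.

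*They contain fewer than $\ell/4$ claims.* Then some $y\in\prod_g\mathcal L_g$ violates at most $\ell/4+3\beta Q\ell=\ell/2$ claims in bound blocks. At least $\ell/2$ views must therefore either be satisfied by $y$ or meet an unbound block. For a fixed $y$, each view does so independently with probability at most $2^{1-s}$. By (2), this case occurs with probability at most $2^{o(\ell)}\,2^\ell\,2^{(1-s)\ell/2}$.

Combining the cases, for large $m$,
$$\mathbb P[\mathrm{Com}(B)]\le2^{-s\ell}+2^{(3/2-s/2+o(1))\ell}\le2^{(2-s/2)\ell}=2^{-\ell}/n.\qquad\square$$

### 5.5 Completing the Hardness Proofs

*Proof of Theorems 1 and 2.* Suppose that the forbidden algorithm exists, with factor $\rho$ and success probability $\gamma$. Apply Proposition 10 for Theorem 1, or Proposition 13 for Theorem 2, with $\eta/2$ in place of $\eta$. Run the algorithm $\lceil6/\gamma\rceil$ times on the resulting graph, with fresh independent $\mathrm{Bernoulli}(q)$ labels, stopping each run at its time bound. Accept if some output is a $k$-set with at least $\binom k2/\rho$ edges.

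For a satisfiable formula, the graph has a clique of size $K\ge n^{1-\eta/2}\ge k$ with probability $1-o(1)$. By (1), $\nu k^2/K\le n^{-\eta/2}$. Lemma 7 shows that each run succeeds with probability at least $\gamma/2$ for large $m$. We therefore accept with probability at least $2/3$.

For Theorem 1, take $\delta=1/T$. Since $1/(1+\delta)>1-1/T$, we reject an unsatisfiable formula with probability $1-o(1)$. The total time is
$$2^{O((\log n)^{2-\eta})}=2^{m^{1-\eta/2}\,\mathrm{polylog}\,m},$$
contradicting Hypothesis 4.

For Theorem 2, a $K_{t,t}$-free graph on $k$ vertices has at most $k^{2-1/t}+tk$ edges (Kővári et al., 1954). With $k\ge n^\eta$ and $t=(\log n)^{o(1)}$, this is at most $\binom k2\,2^{-(\log n)^{1-o(1)}}<\binom k2/\rho$. We again reject an unsatisfiable formula with probability $1-o(1)$. The total time is $2^{O(m/\log^\kappa m)}$, contradicting Hypothesis 5. □

## A Deferred PCP Preliminaries

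Bafna et al. (2024, Theorem 1.2) prove the following. For every $\delta'>0$, 3SAT reduces in polynomial time to Label Cover of size $m(\log m)^{O_{\delta'}(1)}$. The instance has constant alphabets $\Sigma_L,\Sigma_R$ and projection constraints $\Sigma_L\to\Sigma_R$. Its value is $1$ for satisfiable formulas and at most $\delta'$ otherwise. We compose this reduction with the Samorodnitsky–Trevisan test, following the analysis of Håstad & Wigderson (2003).

*Proof of Lemma 8.* Choose $g$ with $g^2-1\ge R(2g+1)$. Put $F=2g+1$, $Q=2g+g^2$, $\tau=1/(2g^2)$, and $\delta'=4\tau\,2^{-2g^2}$.

The proof contains a table $A_v:\mathbb F_2^{\Sigma_R}\to\{\pm1\}$ for each right vertex and a table $B_u:\mathbb F_2^{\Sigma_L}\to\{\pm1\}$ for each left vertex. We store one bit of $B_u$ for each complementary pair of inputs, so that $B_u(z+\mathbf 1)=-B_u(z)$. The length is linear in the size of the instance, and we pad it to at least $m$.

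Choose $v$ with probability proportional to its degree. Choose $g$ independent edges $(u_j,v)$ at $v$, with projections $\phi_j$. Choose uniform $x_1,\dots,x_g\in\mathbb F_2^{\Sigma_R}$ and $z_1,\dots,z_g\in\mathbb F_2^{\Sigma_L}$, and noise vectors $\mu_{ij}$ with independent $\mathrm{Bernoulli}(\tau)$ entries. The tests require that
$$T_{ij}:=A_v(x_i)\,B_{u_j}(z_j)\,B_{u_j}(z_j+x_i\circ\phi_j+\mu_{ij})=1.$$
A view assigns uniform values to the $2g$ entries $A_v(x_i)$ and $B_{u_j}(z_j)$. It assigns to the other $g^2$ entries the values that make all tests pass.

The long codes of a satisfying labeling pass all tests with probability at least $1-g^2\tau=1/2$. They therefore satisfy a view with probability at least $2^{-F}$.

For soundness, a proof that satisfies a view passes all its tests. This has probability $2^{-g^2}\sum_{S\subseteq[g]^2}\mathbb E\prod_{(i,j)\in S}T_{ij}$. Fix a nonempty $S$, and assume by symmetry that $(1,1)\in S$. Condition on everything except the first edge, $x_1$, $z_1$, and $\mu_{11}$. The product takes the form
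$$A'(x_1)\,B'(z_1)\,B_{u_1}(z_1+x_1\circ\phi_1+\mu_{11}),$$
where $A'$ and $B'$ are $\pm1$-valued and $A'$ does not depend on the first edge.

For $Y\subseteq\Sigma_L$, let $Y^{\mathrm{odd}}$ be the set of labels with an odd number of $\phi_1$-preimages in $Y$. Fix the first edge as well. Fourier expansion and Cauchy–Schwarz bound the squared conditional expectation of the product by
$$\sum_Y\widehat{A'}(Y^{\mathrm{odd}})^2\,\widehat{B_{u_1}}(Y)^2\,(1-2\tau)^{2|Y|}.$$
Only sets $Y$ of odd size contribute, and for these $Y^{\mathrm{odd}}$ is nonempty.

Label $u$ by a random element of a set drawn from the distribution $\widehat{B_u}^2$. Label $v$ in the same way from $A'$, after sampling the conditioned choices at $v$. If the sets drawn are $Y$ and $Y^{\mathrm{odd}}$, the edge is satisfied with probability at least $1/|Y|\ge4\tau(1-2\tau)^{2|Y|}$. By Jensen's inequality, $4\tau(\mathbb E\prod_ST_{ij})^2\le\delta'$. Each nonempty $S$ thus contributes an expectation of at most $2^{-g^2}$. The passing probability is at most $2^{1-g^2}\le2^{-RF}$. □

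## B Complete Proof of the Commitment Lemma

### B.1 Pairwise Sums

For a finite $\mathbb F_2$-space $V$, a *test set in $V$* is the set $\{x_u+x_v:1\le u<v\le d\}$, where $x_1,\dots,x_d\in V$ are independent and uniform. The next lemma combines the translation argument behind the clique–coclique bound with the container procedure of Kleitman & Winston (1982).

**Lemma 14 (A set and its complement).** *For every $C'\ge1$ there is $d_0$ such that the following holds for all $d\ge d_0$, all $V$, and all $E\subseteq V$. At least one of the events "the test set is contained in $E$" and "the test set misses $E$" has probability at most $2^{-C'd}$.*

*Proof.* Put $\alpha=2^{-C'-2}$, $\zeta=\alpha^2/2$, and $j_0=\lceil\zeta^{-1}\ln(1/\alpha)\rceil+1$. Taking the product of $V$ and $E$ with another space changes neither probability, so assume that $|V|\ge j_0/\alpha$. Let $\mu$ be the uniform measure. Call $X\subseteq V$ *$E$-sparse* if $\mu(X)\ge\alpha$ and fewer than $\zeta|X|^2$ ordered pairs in $X$ have their sum in $E$.

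Suppose that $X$ is $E$-sparse and $X'$ is $(V\setminus E)$-sparse. Translating $X'$ preserves its pairwise sums. By averaging over translations, we may assume that $\mu(X\cap X')\ge\mu(X)\mu(X')$. Counting pairs in the intersection gives
$$\mu(X\cap X')^2<\zeta\mu(X)^2+\zeta\mu(X')^2\le\mu(X)^2\mu(X')^2,$$
a contradiction. By symmetry, assume that there is no $E$-sparse set. We bound the probability that the test set misses $E$.

Given a tuple whose test set misses $E$, start with $X=V$. While $\mu(X)\ge\alpha$, take the first $x\in X$, in a fixed order, with $|X\cap(x+E)|\ge\zeta|X|$. Delete $x$ from $X$. If $x$ occurs in the tuple, record it and also delete $x+E$.

Each recording removes at least a $\zeta$-fraction of $X$, so at most $j_0$ elements are recorded. Every entry of the tuple is either recorded or remains in the final $X$. Moreover, the recorded elements determine the whole run. Thus at most $j_0$ entries determine a set of measure at most $2\alpha$ that contains all the other entries. The probability of this is at most
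$$(d+1)^{j_0}(2\alpha)^{d-j_0}\le(4\alpha)^d=2^{-C'd}$$
for large $d$. □

### B.2 Construction

**Constants.** Put $C'=(C+W)(e+1)+2$. For an integer $d$, define
$$f=(e+1)d,\qquad w=Wf,\qquad\Lambda=(C+W)f,\qquad J=32(\Lambda+4),$$
$$c=ew+\Lambda+9,\qquad D=ew+Jc+\Lambda+3.$$
Choose $d\ge4$ large enough that Lemma 14 applies and $J\le2^d$. This is possible because $J=O(d)$.

Let $\mathbb K=\mathbb F_{2^d}$, and fix distinct $\theta_1,\dots,\theta_J\in\mathbb K$. Let $\chi_1,\dots,\chi_d:\mathbb K\to\mathbb F_2$ be the coordinates in some basis, and put $\mathcal X=\{\chi_u+\chi_v:u<v\}$.

We fix coefficients $\gamma_{ji}\in\mathbb K$, for $j\in[J]$ and $i\in[w]$, with the following property.

> **(R)** For every $\mathcal J\subseteq[J]$ of size $J/2$ and every choice of $\chi^{(j)}\in\mathcal X$ for $j\in\mathcal J$, the equations $\chi^{(j)}\big(\sum_i\gamma_{ji}\sigma_i\big)=0$ define a subspace of $\mathbb F_2^w$ of dimension less than $2d$.

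Such coefficients exist. If they are chosen uniformly, a fixed system consists of $J/2$ independent uniform equations. These all vanish on a fixed $2d$-dimensional subspace with probability $2^{-dJ}$. There are at most $2^J2^{dJ/2}2^{2dw}$ choices of a system and a subspace. This is less than $2^{dJ}$, because $d\ge4$ and $J\ge32w$.

Identify $\mathbb F_2^r$ with $(\mathbb F_2^a)^{\otimes e}$, so that each coordinate vector is a tensor product of $e$ unit vectors. Write $Z=\mathbb F_2^D=Z_0\oplus Z_1$, where $Z_0$ is spanned by the first $ew$ unit vectors. Divide these into $w$ groups of $e$, and let $\tau_i\in Z^{\otimes e}$ be the tensor product of group $i$. Define
$$\Omega_0=\{P^{\otimes e}z:\ P:Z\to\mathbb F_2^a\text{ linear},\ z\in Z^{\otimes e}\}.$$
This set has at most $2^{aD+D^e}$ elements.

**Sampling an opening.** Given $I$ and $\sigma$, proceed as follows.

1. Choose a linear map $P:Z\to\mathbb F_2^a$. Fix it on $Z_0$ so that $P^{\otimes e}\tau_i$ is the coordinate vector of $I_i$ for each $i$. Choose it uniformly on $Z_1$.

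2. Independently choose linear maps $H_1,\dots,H_J:Z\to\mathbb F_2^c$. Each equals the same fixed injection on $Z_0$ and is uniform on $Z_1$. Put $K_j=\ker H_j$ and $U_j=P(K_j)$. If the $Jc$ rows of these maps are linearly dependent, output the empty set.

3. Choose a uniform polynomial $\xi$ of degree at most $e$, with coefficients in $Z^{\otimes e}\otimes\mathbb K$, subject to
$$v_j:=\sum_{i=1}^w\gamma_{ji}\tau_i+\xi(\theta_j)\ \in\ K_j^{\otimes e}\otimes\mathbb K\qquad\text{for all }j\in[J].\tag{3}$$

4. Choose an independent uniform polynomial $\psi$ over $\mathbb K$ of degree at most $e$. For every $j\in[J]$ and $\chi\in\mathcal X$, output the claim
$$\Big(P^{\otimes e}\chi(v_j),\ \ \chi\big(\textstyle\sum_i\gamma_{ji}\sigma_i+\psi(\theta_j)\big)\Big).\tag{4}$$
Here $\chi(v_j)\in K_j^{\otimes e}$ is obtained by applying $\chi$ to the factor $\mathbb K$.

The commitment $\mathcal G_0$ is sampled in the same way for an arbitrary fixed $I$, with the sums over $i$ omitted from (3) and (4).

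### B.3 Analysis

*Proof of Lemma 11.* **The masks exist and give test sets.** Condition on Steps 1 and 2, and suppose that the rows are independent. Extend them to a basis of the dual of $Z$, and take the dual basis of $Z$. Each $K_j$ is spanned by all but $c$ of these basis vectors, and the omitted sets are disjoint for different $j$. A tensor product of $e$ basis vectors therefore lies outside $K_j^{\otimes e}$ for at most $e$ values of $j$.

Condition (3) separates over these basis tensors. For each one, it prescribes the values of a scalar polynomial of degree at most $e$ at no more than $e$ points. Such polynomials exist, and the value of a uniformly chosen one at any other point is uniform. Hence each $v_j$ is uniform in $K_j^{\otimes e}\otimes\mathbb K$.

It follows that $P^{\otimes e}\chi_1(v_j),\dots,P^{\otimes e}\chi_d(v_j)$ are independent and uniform in $U_j^{\otimes e}$. For each $j$, the positions in (4) thus form a test set in $U_j^{\otimes e}$. This holds for both commitments and openings. We will not need independence between different test sets.

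**Part 1.** Extend $z\mapsto\langle P^{\otimes e}z,y\rangle$ to a $\mathbb K$-linear map $Y:Z^{\otimes e}\otimes\mathbb K\to\mathbb K$. With probability $2^{-(e+1)d}=2^{-f}$, we have $\psi=Y\circ\xi$. If also $y_I=\sigma$, then $Y(v_j)=\sum_i\gamma_{ji}\sigma_i+\psi(\theta_j)$. Applying $\chi$ shows that $y$ satisfies every claim (4). The argument for $\mathcal G_0$ is the same, and the empty set is always satisfied.

**The subspaces form a good sample.** For Part 2, let $E$ be the set of positions mentioned by $B$. Call a subspace $U\subseteq\mathbb F_2^a$ *covered* if a test set in $U^{\otimes e}$ misses $E$ with probability at most $2^{-C'd}$. If $U$ is uncovered, Lemma 14 shows that a test set in $U^{\otimes e}$ is contained in $E$ with probability at most $2^{-C'd}$.

Since $K_j\cap Z_0=\{0\}$, the projection of $K_j$ to $Z_1$ is injective. Given $H_j$, the restriction of $P$ to $K_j$ is therefore a uniform linear map. Consequently,
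$$\mu:=\mathbb P[U_j\text{ is covered}]$$
depends on neither $j$ nor $I$.

Let $P_1$ be the restriction of $P$ to $Z_1$. For a map $H$ as in Step 2, let $\varphi_H(P_1)$ indicate that $P(\ker H)$ is covered. This function depends only on the restriction of $P_1$ to the projection $\bar K$ of $\ker H$ to $Z_1$.

The characters of the space of maps $P_1$ are $(-1)^{\sum_{u=1}^a(P_1z_u)_u}$, indexed by $\mathbf z=(z_1,\dots,z_a)\in Z_1^a$. The coefficient $\widehat{\varphi_H}(\mathbf z)$ vanishes unless every $z_u$ lies in $\bar K$. A fixed nonzero $z\in Z_1$ lies in $\bar K$ exactly when $Hz\in H(Z_0)$, which has probability $2^{ew-c}$. Cauchy–Schwarz and Parseval's identity give
$$\operatorname{Var}_{P_1}\big(\mathbb E_H\varphi_H\big)=\sum_{\mathbf z\ne0}\big(\mathbb E_H\widehat{\varphi_H}(\mathbf z)\big)^2\le2^{ew-c}\,\mathbb E_H\sum_{\mathbf z}\widehat{\varphi_H}(\mathbf z)^2\le2^{-\Lambda-9}.\tag{5}$$

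Each of the following events now has probability at most $2^{-\Lambda-3}$.

- The rows in Step 2 are dependent. Their restrictions to $Z_1$ are $Jc$ uniform vectors in dimension $Jc+\Lambda+3$.
- The value $\mathbb E_H\varphi_H(P_1)$ differs from $\mu$ by more than $1/8$. This follows from (5) and Chebyshev's inequality.
- The fraction of covered $U_j$ differs from $\mathbb E_H\varphi_H(P_1)$ by more than $1/8$. Given $P$, the subspaces are independent, so Hoeffding's inequality gives the bound $2\exp(-J/32)$.
- The rows are independent, and for some $j$ either $U_j$ is covered and its test set misses $E$, or $U_j$ is uncovered and its test set is contained in $E$. A union bound gives $J2^{-C'd}\le2^{-\Lambda-d}$.

Call a sample *typical* if none of these events occurs. For the commitment and for every $I$, a sample is atypical with probability at most $2^{-\Lambda-1}$.

**Part 2.** Suppose that $\mu<3/4$. A typical commitment then has an uncovered $U_j$, and so contains a position outside $E$. This gives $\mathbb P[\mathcal G_0\subseteq B]\le2^{-\Lambda-1}<2^{-Cf}$, contrary to the hypothesis. Hence $\mu\ge3/4$.

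Fix $I$. None of the random choices depends on $\sigma$, so use the same choices for all $\sigma$. In a typical sample, at least $J/2$ of the subspaces are covered. For each such $j$, some $\chi^{(j)}\in\mathcal X$ gives a position in $E$. Compatibility with $B$ permits at most one value at that position, and hence at most one value of $\chi^{(j)}(\sum_i\gamma_{ji}\sigma_i)$. By (R), at most $2^{2d-1}$ patterns $\sigma$ satisfy these equations. Taking expectations,
$$\sum_\sigma\mathbb P[\mathcal G(I,\sigma)\text{ is compatible with }B]\le2^{2d-1}+2^{w}2^{-\Lambda-1}\le2^{2d}\le2^f.\qquad\square$$

## C Complete Proof of the List Lemma

*Proof of Lemma 12.* Fix $\pi$ as in the statement. For a prefix $\mathbf i\in[r]^u$, draw the remaining $w-u$ claims from $\pi$. Let $\rho(\mathbf i)$ be the probability that $\Phi$, applied to all $w$ positions, outputs the drawn values on these last $w-u$ coordinates.

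Choose a longest prefix with $\rho(\mathbf i)\ge\theta(1-\beta)^{-u}$. The empty prefix qualifies, and $u<w$ because $\theta(1-\beta)^{-w}>1$. Put $\bar\rho=\rho(\mathbf i)/(1-\beta)$. By maximality, $\rho(\mathbf i,i)\le\bar\rho$ for every $i\in[r]$.

Now fix the prefix $(\mathbf i,i)$ and draw the last $w-u-1$ claims. Let $\rho_b(i)$ be the probability that $\Phi$ outputs $b$ in coordinate $u+1$ and is correct on all later coordinates. Then
$$\rho_0(i)+\rho_1(i)\le\bar\rho,\qquad\mathbb E_{(i,b)\sim\pi}\,\rho_b(i)=(1-\beta)\bar\rho.$$
By Markov's inequality, $\rho_b(i)\ge2\bar\rho/3$ with probability at least $1-3\beta$ over $(i,b)\sim\pi$. For these claims, $\rho_b(i)-\rho_{1-b}(i)\ge\bar\rho/3\ge\theta/3$.

By Hoeffding's inequality and a union bound, some sequence of $O(\theta^{-2}\log r)$ sampled suffixes estimates all $2r$ numbers $\rho_b(i)$ to within $\theta/7$. Let $y_i$ be the bit with the larger estimate, with ties resolved as zero. Then $y$ violates a claim drawn from $\pi$ with probability at most $3\beta$.

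The string $y$ is determined by $\Phi$, the prefix, and the sampled suffixes. The prefix and suffixes can be described with $O(\log^2r)$ bits. Let $\mathcal L$ contain the strings obtained from all such descriptions. □

## D An Additional Consequence of Almost-ETH

**Proposition 15 (Hardness without a prescribed $k$).** *Assume randomized Almost-ETH. For every fixed rational $\epsilon\in(0,1/2)$ and every $\eta\in(0,1)$, no randomized polynomial-time algorithm with persistent vertex predictions achieves a $2^{(\log n)^{1-\eta}}$-approximation for DkS with constant success probability.*

*Proof.* We use Theorem 6, Lemma 9, and equation (1) of Manurangsi (2026). They give a constant $\lambda>0$ and a number $M\le m\,\mathrm{polylog}\,m$ of variables, which we may assume is large. For $\omega(M^{3/4})\le\ell\le M/2$ and $K=\binom M\ell$, they give a graph on $n=2^\ell K$ vertices, constructible in time $\mathrm{poly}(n,m)$. If the formula is satisfiable, this graph has a $K$-clique. Otherwise it has at most $2^{4M}(2^{-\lambda\ell^2/M}K)^{2t}$ copies of $K_{t,t}$, for every $t$.

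Put $\gamma=\eta/5$, $\ell=\lceil M^{1-\gamma}\rceil$, $x=\lambda\ell^2/(2M)$, and $t=\lceil3M/x\rceil$. As in Chalermsook et al. (2017), retain each vertex independently with probability $2^x/K$. Make all other vertices isolated, and set $k=\lfloor2^{x/3}\rfloor$.

In the satisfiable case, a clique of size at least $2^{x-1}$ survives with probability $1-o(1)$. Lemma 7 then loses only $o(1)$ in success probability.

In the unsatisfiable case, the expected number of surviving copies of $K_{t,t}$ is at most $2^{4M-2xt}=o(1)$. If none survives, the Kővári–Sós–Turán bound shows that every $k$-set spans at most $\binom k2\,2^{-\Omega(M^{1-4\gamma})}$ edges.

Since $(\log n)^{1-\eta}\le M^{1-5\gamma}$, the test of Section 5.5 distinguishes the two cases. It takes time $2^{m^{1-\gamma}\,\mathrm{polylog}\,m}$, contradicting Hypothesis 4. □
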